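# Estimating the k-Means Cost with Distributed Dimensions: Sublinear Communication with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means on $n$ points whose dimensions are divided among $T$ parties. Known algorithms with worst-case guarantees communicate at least one word per point. We show that a bicriteria estimate of the optimal *cost* can be obtained with polynomially less, and we determine the exponent. For fixed $T$ and $\epsilon$, and $k\ge 10/\epsilon$, we use $\tilde O(n/k^{1/T})$ words to compute a number between the optimal cost with $(1+\epsilon)k$ centers and $O(\epsilon^{-4})$ times the optimal cost with $k$ centers. Conversely, for fixed $T\ge2$ and $\delta>0$, at least $n/k^{1/T+\delta}$ bits are necessary when $C\le k\le n/C$ for a suitable constant $C$. This holds for any finite approximation ratio, any constant-factor slack in the number of centers, and any number of rounds. The same exponent governs counting the distinct rows of a column-partitioned table. In the arbitrary partition model, where the input is a sum of the parties' matrices, the lower bound rises to $n/k^{\delta}$.

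## 1. Introduction

Ding et al. (2016) initiated the study of the communication needed for $k$-means when each machine stores some of the coordinates of every point. Their server builds a weighted grid from local clusterings, and it receives a label for every point from every party. Huang et al. (2022) asked whether communication sublinear in the number of points is possible. They showed that for coresets it is not, unless an assumption is made on the data.

A server that must learn every membership has a linear amount of output to receive. Often, however, the first thing needed is a single number. **(1).** Before paying for a joint clustering, several organizations may want to know how many clusters their combined data has, and how tight they are. **(2).** A column-oriented database needs the number of distinct value combinations in several columns in order to plan a query. This is the zero-cost case of the first question.

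We determine the communication needed for these questions, up to logarithmic factors and an arbitrarily small power of $k$. The cost *decreases* as the number of clusters grows, at a rate set by the number of parties.

### 1.1. Formulation

The input is $P=\{p_1,\dots,p_n\}\subset\{-\Delta,\dots,\Delta\}^d$, with repetitions allowed. The dimensions are partitioned among $T\ge2$ parties. We write $p_i=(p_i^1,\dots,p_i^T)$, where party $l$ holds $p_i^l$ for all $i\in[n]$.

Let $\mathrm{OPT}_x$ be the minimum, over sets of at most $x$ centers in $\mathbb R^d$, of the sum of squared distances from the points to their nearest centers. Let $D(P)$ be the number of distinct points. An **$(\alpha,\beta)$-estimate** is a number $v$ with
$$\mathrm{OPT}_{\beta k}\le v\le\alpha\,\mathrm{OPT}_k .$$
For every finite $\alpha$, such a number is zero if $D(P)\le k$ and positive if $D(P)>\beta k$.

**Communication model:** Each party exchanges messages with a server, which schedules the conversation and gives the answer. Random coins are shared. A word has $O(L)$ bits, where $L=\lceil\log_2(2nd\Delta)\rceil$, and $\tilde O$ hides factors polynomial in $L$.

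**Note:** Some slack $\beta>1$ is needed for sublinear communication. Let $3\le k\le n/2$, and let two parties hold $x,y\in\{0,1\}^{n-k}$. Take the points $(x_i,y_i)$, the points $(0,0),(0,1),(1,0)$, and $k-3$ distinct points outside $\{0,1\}^2$. Then $\mathrm{OPT}_k=0$ exactly when $x$ and $y$ are disjoint. Deciding this takes $\Omega(n)$ bits (Razborov, 1992).

### 1.2. Prior Work

| Reference | Task | Communication |
|---|---|---|
| Ding et al. (2016) | $(9+\epsilon)$-approximate clustering | $Tn+kd$ words |
| Projection of Makarychev et al. (2019) | $(1+\epsilon)$-approximate clustering | $O(Tn\epsilon^{-2}\log\frac k\epsilon)+kd$ words |
| Huang et al. (2022) | coreset, $k\ge3$ | $\Omega(n)$ |
| Göös & Jain (2022) | $D(P)=n/2$ versus $n$, $T=2$ | $\Omega(n^{1/12})$ bits |
| **Theorem 1** | $(O(\epsilon^{-4}),1+\epsilon)$-estimate | $\tilde O(n/k^{1/T})$ words |
| **Theorem 4** | $(\alpha,\beta)$-estimate | at least $n/k^{1/T+\delta}$ bits |
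| **Theorem 5** | the same, arbitrary partition | at least $n/k^{\delta}$ bits |

*Table 1.* In our results $T,\epsilon,\beta,\delta$ are fixed. Theorem 1 assumes $k\ge10/\epsilon$, and Theorems 4 and 5 assume $C\le k\le n/C$. The first two rows also produce centers and memberships, which our algorithm does not.

The linear lower bounds of Ding et al. (2016) and Huang et al. (2022) concern exactly $k$ centers. With slack, an intersection in the disjointness reduction must create about $\beta k$ new points, and the direct reduction gives only $\Omega(n/k)$. This says nothing when $k=\Theta(n)$.

The closest work for large $k$ concerns the two-party collision problem. Göös & Jain (2022) proved the bound in Table 1, and Yang & Zhang (2023) obtained the exponent $1/4$ for finding a collision in random inputs. A birthday argument solves those problems with $\tilde O(n^{1/4})$ bits. Our lower bound for two parties and $k=\Theta(n)$ is $n^{1/2-\delta}$, so it requires different instances.

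**Other Related Work.** Estimating the number of distinct rows within a small constant fraction of $n$ by sampling takes $n^{1-o(1)}$ rows (Raskhodnikova et al., 2009; Valiant & Valiant, 2011). Our protocol is therefore polynomially cheaper than row sampling. The quantity $n^{1-1/T}$ has appeared for other problems under independence assumptions on the parties' data (Fagin, 1999; Dershowitz et al., 2021). We make no such assumption.

### 1.3. Our Contributions

Our algorithm (Section 2) uses the grid of Ding et al. only in the analysis. A grid with about $(\epsilon k)^{1/T}$ centers per party fits inside the slack. Distances that are small compared with a point's distance to this grid can be found among about $n/(\epsilon k)^{1/T}$ local neighbors per party. We combine this observation with a randomized version of the radii of Mettu & Plaxton (2003), which Bădoiu et al. (2005) used to estimate facility location costs. The randomization uses exponential ranks, as in Cohen (1997), and we evaluate the radii by the threshold method of Fagin et al. (2003). Section 3 treats distinct rows and $k$-median.

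The main technical contribution is the lower bound (Section 4). It carries the moment-matching method of Raskhodnikova et al. from samples to interactive protocols. It uses three further known tools:

- density-restoring partitions (Göös et al., 2017), in the spirit of Yang & Zhang (2023);
- the information-theoretic direct sum argument of Bar-Yossef et al. (2004);
- the expansion of a gadget input into its orbit (Itsykson & Riazanov, 2021; Göös & Jain, 2022).

Expanding every input bit into an orbit loses a polynomial factor. We avoid this loss by hiding only one symbol of constant size per record. The proof also applies to the arbitrary partition model of Kannan et al. (2014), which Ding et al. proposed for further study.

## 2. Estimation with $\tilde O(n/k^{1/T})$ Words

Let $0<\epsilon\le1$ and $10/\epsilon\le k\le n$. Put
$$\eta=\epsilon/10,\qquad s=\lceil n/(\eta k)^{1/T}\rceil\le n,\qquad d_{ij}=\|p_i-p_j\|.$$
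The *list* $A_l(i)$ consists of $s$ indices $j$ with the smallest values of $\|p_i^l-p_j^l\|^2$. Let $h_{i,l}$ be the largest of these $s$ values, and let $h_i=\sum_l h_{i,l}$. An index $j$ outside all $T$ lists of $i$ satisfies $d_{ij}^2\ge h_i$.

Given a guess $F>0$, let $f=F/k$, and let $E_1,\dots,E_n$ be independent exponential variables of mean $f$. Define
$$Y_i=\min\Big\{h_i,\ \min_{j\in[n]}(d_{ij}^2+E_j)\Big\},\qquad y_i=\mathbb E Y_i,\qquad W=\sum_i y_i .$$
For $t\ge0$,
$$\Pr[Y_i>t]=\mathbf 1[t<h_i]\exp\Big(-\frac1f\sum_j(t-d_{ij}^2)_+\Big).\tag{1}$$
The variables $E_j/f$ come from the shared coins and are never transmitted.

**Algorithm 1** SCORE$(i)$

1. Each party $l$ sorts $A_l(i)$ by increasing $E_j$, and sends $h_{i,l}$ and its first entry. The server sets $Y=h_i$.
2. Among the parties' current entries, the server picks the entry $j$ with the smallest $E_j$. If there is none, or if $E_j\ge Y$, it returns $Y$.
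3. Otherwise it collects $\|p_i^l-p_j^l\|^2$ from every party and sets $Y=\min\{Y,d_{ij}^2+E_j\}$. It requests the next entry from the party that supplied $j$, and goes to step 2.

**Algorithm 2** TEST$(F)$

1. Run SCORE on $b=\lceil100n/(\eta^2k)\rceil$ independent uniform indices, with fresh $E_j$ each time. Stop and reject if the communication exceeds $C_0T^2s/\eta^2$ words, where $C_0$ is a large absolute constant.
2. Let $\widehat W$ be $n$ times the average score. Accept if $\widehat W\le(1+2\eta)F$, and otherwise reject.

**Algorithm 3** DISTDIM-COST

1. Let $F_{\min}$ be the largest power of two that is at most $\eta^3/8$. Let $F_{\max}$ be the smallest power of two that is at least $2nd\Delta^2/\eta$. Below, each guess is decided by the majority of $O(\log L)$ runs of TEST.
2. If $F_{\min}$ is accepted, output $0$.
3. Otherwise regard $F_{\max}$ as accepted. By binary search over powers of two, find an accepted $F$ such that $F/2$ is rejected. Output $2\eta^{-3}F$.

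**Theorem 1.** *Let $0<\epsilon\le1$ and $10/\epsilon\le k\le n$. With probability at least $0.9$,* DISTDIM-COST *outputs an $(O(\epsilon^{-4}),1+\epsilon)$-estimate. The constant in the ratio is absolute. The number of words sent is always*
$$O\Big(\frac{T^2\log^2L}{\epsilon^2}\cdot\frac{n}{(\epsilon k)^{1/T}}\Big).$$

We first relate $W$ to clustering.

**Lemma 1.** *(a) $W\le F+2\,\mathrm{OPT}_k$. (b) Some set of at most $\eta k+W/((1-\eta)^3f)$ centers has cost at most $\eta^{-3}W$.*

*Proof.* (a) Let $S$ be an optimal cluster. The index minimizing $E_j$ over $S$ is uniform in $S$, and the minimum has mean $f/|S|$. Hence $y_i\le(f+\sum_{j\in S}d_{ij}^2)/|S|$ for $i\in S$. Summing over $i\in S$ gives $f$ plus twice the cost of $S$. Now sum over the clusters.

(b) For each $l$, scan the indices by increasing $h_{i,l}$. Keep $i$ if $A_l(i)$ is disjoint from the lists of the indices already kept. At most $n/s$ indices are kept, and each $p_i^l$ is within $2\sqrt{h_{i,l}}$ of a kept local point. The product of the $T$ sets of kept local points is a grid of size at most $(n/s)^T\le\eta k$. Each $p_i$ is within $2\sqrt{h_i}$ of this grid.

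Start with the grid as the set of centers, and scan the points by increasing $y_i$. *Open* $p_i$ as a new center if its distance to every current center exceeds $\eta^{-3/2}\sqrt{y_i}$. The final cost is at most $\eta^{-3}W$. It remains to count the opened points.

Suppose $p_i$ is opened. Then $4h_i>\eta^{-3}y_i$, so $h_i>y_i/\eta$. In particular $h_i>0$, and hence $y_i>0$. Let $B_i=\{j:d_{ij}^2\le y_i/\eta\}$. By (1) and the inequality $1-e^{-x}\ge x/(1+x)$,
$$y_i\ge\int_0^{y_i/\eta}e^{-t|B_i|/f}\,dt\ge\frac1{|B_i|/f+\eta/y_i}.$$
Thus $|B_i|\ge(1-\eta)f/y_i$.

If $j\in B_i$ and $y_j<y_i$, then $j$ was scanned before $i$. The triangle inequality gives
$$\eta^{-3/2}\sqrt{y_i}<\eta^{-1/2}\sqrt{y_i}+\eta^{-3/2}\sqrt{y_j}.$$
So every $j\in B_i$ has $y_j\ge(1-\eta)^2y_i$, and $\sum_{j\in B_i}y_j\ge(1-\eta)^3f$.

Finally, if $p_{i'}$ was opened before $p_i$, then $y_{i'}\le y_i$ and $d_{ii'}>2\sqrt{y_i/\eta}$. The sets $B_i$ of opened points are therefore disjoint, which gives the count. □

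**Lemma 2.** SCORE$(i)$ *returns $Y_i$ and uses $O(T+T^2sy_i/f)$ words in expectation. Moreover, $\mathbb EY_i^2\le2fy_i$.*

*Proof.* Neither an index outside the lists nor an unprocessed entry can lower $Y$, so the output is $Y_i$.

Entries are processed by increasing $E_j$, so each processed entry has $E_j\le Y_i$. Let $Y_i^{-j}$ be $Y_i$ with the term $j$ omitted. By (1),
$$\Pr[E_j\le Y_i]=\frac1f\int_0^\infty e^{-t/f}\Pr[Y_i^{-j}>t]\,dt\le\frac1f\int_0^\infty\Pr[Y_i>t]\,dt=\frac{y_i}f.$$
There are $Ts$ entries, and processing one costs $O(T)$ words.

The tail $g(t)=\Pr[Y_i>t]$ in (1) satisfies $g(t+t')\le g(t)g(t')$. Hence $\mathbb EY_i^2=2\iint g(t+t')\,dt\,dt'\le2y_i^2$. Also $y_i\le f$, because $Y_i\le E_i$. □

*Proof of Theorem 1.* By Lemma 2, $\widehat W$ has mean $W$ and variance at most $2nfW/b\le\eta^2FW/50$.

If $W>(1+3\eta)F$, Chebyshev's inequality shows that TEST accepts with probability below $0.03$. If $W\le(1+\eta)F$, it shows that $\widehat W>(1+2\eta)F$ with probability below $0.03$. In this second case the expected communication without the cutoff is
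$$O\big(bT+bT^2sW/(nf)\big)=O(T^2s/\eta^2),$$
since $n/k\le s$. For large $C_0$, the cutoff is then reached with probability at most $0.05$.

The search examines $O(\log L)$ guesses. So with probability at least $0.9$, every accepted guess has $W\le(1+3\eta)F$ and every rejected guess has $W>(1+\eta)F$. The first inequality also holds for $F_{\max}$, by Lemma 1(a).

Since $\eta+(1+3\eta)/(1-\eta)^3\le1+\epsilon$, Lemma 1 gives
$$F\text{ accepted}\Rightarrow\mathrm{OPT}_{(1+\epsilon)k}\le2\eta^{-3}F,\qquad F\text{ rejected}\Rightarrow F<2\,\mathrm{OPT}_k/\eta .$$
A nonzero optimum on integer points is at least $1/2$. So if $F_{\min}$ is accepted, the output $0$ is correct. Otherwise the output lies between $\mathrm{OPT}_{(1+\epsilon)k}$ and $8\eta^{-4}\mathrm{OPT}_k$. The cutoff gives the communication bound. □

## 3. Other Results

### 3.1. Counting Distinct Rows

**Theorem 2.** *For fixed $T$ and $\epsilon>0$, there is a protocol that, with probability at least $0.9$, approximates $D=D(P)$ within a factor $1+\epsilon$ and uses $\tilde O(n/D^{1/T})$ words. It needs no prior knowledge of $D$.*

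*Proof.* Assume $\epsilon\le1$. Run DISTDIM-COST with $k=n$, and replace $k$ by $\lceil k/(1+\epsilon)\rceil$ until the output is positive. Take the median of $O(\log n)$ runs at each step, so that all steps are correct with probability at least $0.9$. At termination $k<D\le(1+\epsilon)^2k$, and every value of $k$ tried was $\Omega(D)$.

If $k$ first drops below $10/\epsilon$, then $D=O(1/\epsilon)$. In that case each party sends its partition of $[n]$ into equal local values. This costs $Tn$ words and determines $D$. Finally, rescale $\epsilon$. □

### 3.2. k-Median

**Theorem 3.** *Theorem 1 holds for the Euclidean $k$-median cost, with ratio $O(\epsilon^{-3})$.*

*Proof.* Use $Y_i=\min\{\sqrt{h_i},\min_j(d_{ij}+E_j)\}$. Lemma 2 is unchanged, and Lemma 1(a) follows from the triangle inequality.

In Lemma 1(b), use the opening distance $\eta^{-2}y_i$ and the sets $B_i=\{j:d_{ij}\le y_i/\eta\}$. An opened point has $\sqrt{h_i}>y_i/\eta$, so again $|B_i|\ge(1-\eta)f/y_i$. These sets are disjoint, and $y_j\ge(1-\eta)y_i$ on $B_i$. The bound on the number of centers therefore holds, with cost at most $\eta^{-2}W$. In the last step of Algorithm 3, output $2\eta^{-2}F$. □

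## 4. Lower Bound

**Theorem 4.** *For all $T\ge2$, $\beta\ge1$ and $\delta>0$, there is a constant $C$ such that the following holds for $C\le k\le n/C$. Any randomized protocol with distributed dimensions that distinguishes $D(P)\le k$ from $D(P)>\beta k$ with probability at least $2/3$ uses at least $n/k^{1/T+\delta}$ bits in the worst case. This holds even if each party has one column, with entries in $[k]$.*

**Theorem 5.** *For all $\beta\ge1$ and $\delta>0$, there is a constant $C$ such that the following holds for $C\le k\le n/C$. If $P$ is the sum of two $n\times3$ matrices with entries in $\{0,\dots,k\}$, held by two parties, then the same task requires at least $n/k^{\delta}$ bits.*

Both bounds apply to $(\alpha,\beta)$-estimates of the $k$-means or $k$-median cost, for every finite $\alpha$.

We prove the two theorems together. Our inputs consist of *records*, each with a cell and a hidden symbol. The proof has four steps.

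1. Finding $r$ records in one cell requires much information.
2. Without finding them, a protocol cannot detect a perturbation that preserves all low-order marginals of the symbols.
3. Adding many filler records makes information about the other records expensive.
4. A short sequence of such perturbations changes $D(P)$ by a factor larger than $\beta$.

Notation in this section is independent of Section 2. We assume $\delta\le1/2$. Constants may depend on $T,\beta,\delta$, and $k$ is sufficiently large. Entropies are in nats. We let everyone see all messages. We use the standard *rectangle property*: the probability of a transcript is a product of factors, each depending on one party's input. In particular, independent inputs remain independent given a transcript.

### 4.1. Records and Packets

Choose a constant $Q\ge2^{T+8}\beta+1$ such that $Q+1$ is a power of two. Let $q$ be the least power of $Q+1$ that is at least $k^{\delta/4}$, and let $\mathbb F$ be the field of size $q$. Since $Q$ divides $q-1$, the group $\mathbb F^*$ has a subgroup $H$ of index $Q$. Number its cosets $0,\dots,Q-1$.

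The *symbol* $\sigma(u,w)$ of $(u,w)\in\mathbb F^2$ is the number of the coset containing $u-w$, with $\sigma(u,u)=0$. Let $\pi$ be the law of the symbol of a uniform pair. Then $\pi(0)\ge1/Q$, and $\pi(z)\ge1/(2Q)$ for all $z$. The $q\times q$ matrices
$$e_z(u,w)=\mathbf 1[\sigma(u,w)=z]-\pi(z)$$
have operator norm
$$\|e_z\|\le2\sqrt q.\tag{2}$$
Indeed, the additive characters diagonalize $e_z$, and the trivial character has eigenvalue $0$. Any other eigenvalue is the sum of a nontrivial additive character over a coset of $H$, plus $1$ if $z=0$. That sum is an average of $Q$ Gauss sums with coefficients of modulus one. Each Gauss sum has modulus at most $\sqrt q$ (Lidl & Niederreiter, 1997, Chapter 5).

A *record* is a tuple $(a^1,\dots,a^T,u,w)\in[m]^T\times\mathbb F^2$. Party $l$ holds the *label* $a^l$. Party 1 also holds $u$, and party 2 also holds $w$. The *cell* of a record is defined as follows.

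- For Theorem 4 it is $(a^1,\dots,a^T)$, and there are $M=m^T$ cells.
- For Theorem 5 we take $T=2$. The cell is $a^1+a^2\bmod m$, and there are $M=m$ cells.

In both cases uniform labels give a uniform cell, and **the cell together with any one label determines all the labels**.

Let $G$ be the group of maps $x\mapsto hx+t$ with $h\in H$ and $t\in\mathbb F$. Then $q\le|G|=O(k^{\delta/2})$. Take the largest $m$ with $64M|G|\le k$, so that
$$64M|G|\le k<2^{T+6}M|G|.\tag{3}$$
Finally, set
$$r=\lceil32/\delta\rceil,\qquad\gamma=e^2,\qquad s=\lceil\log_2k\rceil,\qquad R=(m/\gamma)^{T-1}k^{-2/r}.$$
We have $M=\Omega(k^{3/4})$ and $m^{T-1}\ge\sqrt M$. Hence both $M$ and $R$ are $k^{\Omega(1)}$.

**From records to points.** Each record produces one point for every $g\in G$, without communication.

- For Theorem 4, the coordinates are $(a^1,g(u))$, $(a^2,g(w))$, $a^3,\dots,a^T$, with each pair encoded as an integer in $[mq]\subseteq[k]$.
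- For Theorem 5, identify $\mathbb F$ with $[q]$, and take the integer sum $(a^1,g(u),0)+(a^2,0,g(w))$.

The pairs $(u,w)$ with a given nonzero symbol form one $G$-orbit, of size $|G|$. The pairs with symbol $0$ form two orbits, each of size at most $|G|$. In Theorem 5, a cell allows at most two values of $a^1+a^2$. So if the records contain $N$ distinct pairs (cell, nonzero symbol), then in both cases
$$N|G|\le D(P)\le2(N+2M)|G|.\tag{4}$$

**Lemma 3.** *There are a constant $\rho$ and distributions $\mathcal D_0,\mathcal D_1$ on strings of $\rho$ symbols, called packets, that have the same marginal on every set of at most $2r$ positions. Under $\mathcal D_0$, the expected number of distinct nonzero symbols is at most $1$. Under $\mathcal D_1$, all $Q-1$ nonzero symbols always occur.*

*Proof.* For a large integer $A$, take the nodes $(x_0,\dots,x_{2r+1})=(0,1,A,\dots,A^{2r})$ with weights $\omega_j=1/\prod_{i\ne j}(x_j-x_i)$. By Lagrange interpolation, $\sum_j\omega_jg(x_j)=0$ for every polynomial $g$ of degree at most $2r$. Normalizing the positive and the negative weights separately gives two distributions with equal moments up to order $2r$. Call the one containing the node $0$ $\kappa_0$, and the other $\kappa_1$.

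As $A\to\infty$, we have $\omega_1/\omega_0\to-1$ and $\omega_j/\omega_0=O(1/A)$ for $j\ge2$. Fix $A$ so that $\kappa_0(0)\ge1-1/Q$. Note that $\kappa_1(0)=0$.

A packet from $\mathcal D_b$ has an independent block of length $A^{2r}$ for each nonzero symbol $z$. Draw a count from $\kappa_b$, put $z$ in that many uniformly chosen positions of the block, and put $0$ elsewhere. The probability of a given pattern on $j$ positions of a block is a polynomial of degree at most $j$ in the count. This proves the claim about marginals, and the other two claims are immediate. □

### 4.2. Crowded Cells Are Hard to Find

Let $X$ be a random vector in $\Sigma^U$. Call it *spread* if $\Pr[X_K=x]\le(\gamma/|\Sigma|)^{|K|}$ for all $K\subseteq U$ and all $x$. Its *deficiency* is $\mathrm{def}(X)=|U|\ln|\Sigma|-\mathbf H(X)\ge0$.

The next partition is that of Göös et al. (2017). We need an estimate with no additive loss, because we apply it after every message of a protocol that may be very long.

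**Lemma 4.** *The support of $X$ can be split into parts, indexed by $j$, with sets $I_j\subseteq U$ as follows. Conditioned on part $j$, $X_{I_j}$ is constant and $X_{U\setminus I_j}$ is spread. Moreover, for the random part $j$ containing $X$,*
$$\mathbb E_j\big[\mathrm{def}(X_{U\setminus I_j}\mid j)+|I_j|\big]\le\mathrm{def}(X).$$

*Proof.* Let $Z$ be the portion of the support not yet assigned. Choose an inclusion-maximal $I$ such that $\Pr[X_I=x\mid Z]\ge(\gamma/|\Sigma|)^{|I|}$ for some $x$. The empty set satisfies this inequality, so $I$ exists. Make $Z\cap\{X_I=x\}$ the next part, and repeat. Maximality gives spreadness. Only the last part can have $I_j=\emptyset$.

Let $\mu_j$ be the probability of part $j$, let $t_j=\sum_{j'\ge j}\mu_{j'}$, and let $\mu_*=\Pr[I_j=\emptyset]$. Then
$$\sum_j\mu_j\ln\frac1{t_j}\le\int_{\mu_*}^1\ln\frac1t\,dt+\mu_*\ln\frac1{\mu_*}=1-\mu_*\le\mathbb E|I_j|.$$
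Since $\mu_j\ge t_j(\gamma/|\Sigma|)^{|I_j|}$ and $\ln\gamma=2$, it follows that $\mathbf H(j)\le(\ln|\Sigma|-1)\mathbb E|I_j|$. The expected new deficiency equals $\mathrm{def}(X)+\mathbf H(j)-\mathbb E|I_j|\ln|\Sigma|$, and the claim follows. □

Call a set of records *crowded* if it contains $r$ records of one cell.

**Lemma 5.** *Suppose the labels $a$ of a list of records are independent and uniform. Let a private-coin protocol on these labels have transcript $\Pi$, and let $\Pi$ determine a set $K$ of records. Then*
$$\Pr[K\text{ is crowded}]\le\frac{\mathbf I(\Pi;a)+\mathbb E|K|}{R}+\frac1k .$$

*Proof.* We insert extra messages, which the original protocol ignores. A record is *touched* once one of its labels has been announced. There are two kinds of extra message.

- A party *restores* by applying Lemma 4 to the law of its unannounced labels given the whole history, and naming the part containing them. This announces its labels on $I_j$. We call these labels *forced*.
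- A party *reveals* by announcing all its unannounced labels of touched records.

A party restores immediately after each of its original messages and each of its reveals. Before the next original message, parties take turns revealing until every touched record is fully announced. At the end, we declare the records of $K$ touched and run this loop once more.

The parties' inputs remain independent given the history. Two facts follow from the construction.

1. When a party reveals, its unannounced labels are spread, since it has either never spoken or last spoke by restoring.
2. When a party restores, all its unannounced labels belong to untouched records. So only the first announced label of a record can be forced.

Let $\Phi\ge0$ be the sum over the parties of the deficiencies of their unannounced labels, given the history. Initially $\Phi=0$. An original message $\Pi_t$ increases $\mathbb E\Phi$ by
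$$\mathbf I(\Pi_t;a\mid\text{history})\le\mathbf I(\Pi_t;a\mid\Pi_{<t}).$$
The inequality holds because the history contains $\Pi_{<t}$ and is a function of $(a,\Pi_{<t})$. A reveal does not increase $\mathbb E\Phi$, by the chain rule for entropy. By Lemma 4, a restoration lowers $\mathbb E\Phi$ by at least the expected number of labels it forces.

So at most $\mathbf I(\Pi;a)$ labels are forced in expectation. By Markov's inequality, more than $R$ records are touched with probability at most $(\mathbf I(\Pi;a)+\mathbb E|K|)/R$.

Number the records in the order in which they are touched, breaking ties by position. Fix a cell $c$ and $r$ distinct numbers, each at most $R$. Consider the records receiving those numbers. Once the first label of such a record is announced, each of its other labels has at most one value compatible with $c$. Let $Z$ equal $(m/\gamma)^j$ if $j$ of these later labels have been announced and all are compatible, and $0$ otherwise.

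By fact 2, $Z$ changes only in reveals. By fact 1, it is a nonnegative supermartingale, and it starts at $1$. So all $r$ records exist and lie in $c$ with probability at most $(\gamma/m)^{(T-1)r}$. A union bound over the cell and the numbers gives $MR^r(\gamma/m)^{(T-1)r}=M/k^2\le1/k$. □

### 4.3. High-Order Perturbations Are Hard to Detect

Call a symmetric function $\varphi$ on finite strings of symbols *admissible* if:

- $|\varphi|\le1$, and $\varphi=0$ on strings longer than $s$;
- for strings of any fixed length with independent symbols of law $\pi$, we have $\mathbb E[\varphi(z)\mid z_K]=0$ whenever $|K|<2r$.

Given an admissible $\varphi$ and a set $\mathcal U$ of cells, put
$$\Lambda=\prod_{c\in\mathcal U}\big(1+\varphi(z_c)\big),\tag{5}$$
where $z_c$ is the string of symbols of the records in cell $c$. Under independent uniform records, $\Lambda\ge0$, and $\Lambda$ has mean $1$ given the labels. So it is a probability density.

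**Lemma 6.** *Let $X$ be a list of $n'\le2M$ independent uniform records. Let a private-coin protocol on $X$ have transcript $\Pi$, and put $\mathcal I=\mathbf I(\Pi;X)$. Reweighting the law of $X$ by $\Lambda$ changes the law of $\Pi$ in total variation by at most*
$$O\Big(\frac{(\mathcal I+1)\log k}R+\frac1k\Big).$$

*Proof.* All expectations refer to uniform records. Write $a$ for all the labels, $a^l$ for those of party $l$, and $u,w\in\mathbb F^{n'}$ for the field entries. Given $(\Pi,a)$, the vectors $u$ and $w$ are independent. Their laws depend only on $(\Pi,a^1)$ and $(\Pi,a^2)$, respectively.

Parties 1 and 2 apply Lemma 4 to these laws. Let $j_1,j_2$ be the parts containing $u,w$, and let $I_1,I_2$ be the associated sets. Then
$$\mathbb E|I_1|+\mathbb E|I_2|\le\mathbf I(\Pi;u,w\mid a)\le\mathcal I .$$
Let the two parties announce $I_1$ and $I_2$, but not $j_1$ and $j_2$. Encoding each set as a list with an end marker gives
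$$\mathbf I(\Pi,I_1,I_2;a)\le\mathcal I+(\mathcal I+2)\ln(n'+1).$$
Regard $u$ and $w$ as private coins. By Lemma 5, $I_1\cup I_2$ is crowded with probability $O((\mathcal I+1)\log k)/R+1/k$.

Let $\Xi=(\Pi,a,j_1,j_2)$. Reweighting multiplies the law of $\Xi$ by $\mathbb E[\Lambda\mid\Xi]$. So the total variation distance is at most $\mathbb E\,(1-\mathbb E[\Lambda\mid\Xi])_+$. It suffices to show that $|\mathbb E[\Lambda\mid\Xi]-1|=O(1/k)$ whenever $I_1\cup I_2$ is not crowded.

Fix such a value of $\Xi$. Now $u$ and $w$ are independent. The vector $u$ is constant on $I_1$ and spread elsewhere, and $w$ is constant on $I_2$ and spread elsewhere. Put $\lambda=2\gamma/\sqrt q$. We claim that for every set $K$ of records and all symbols $\zeta_i$,
$$\Big|\mathbb E\Big[\prod_{i\in K}e_{\zeta_i}(u_i,w_i)\ \Big|\ \Xi\Big]\Big|\le\lambda^{|K'|},\qquad K'=K\setminus(I_1\cup I_2).\tag{6}$$
Each factor outside $K'$ depends on only one of $u,w$. So these factors multiply to $g_1(u)g_2(w)$ with $|g_1|,|g_2|\le1$. The expectation equals $x^\top(\bigotimes_{i\in K'}e_{\zeta_i})\,y$, where $x(t)=\mathbb E[g_1(u)\mathbf 1[u_{K'}=t]\mid\Xi]$ and $y$ is defined likewise from $w$. Spreadness gives $\|x\|^2,\|y\|^2\le(\gamma/q)^{|K'|}$. With (2), this proves (6).

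Substituting $\mathbf 1[z_i=\zeta]=\pi(\zeta)+e_\zeta(u_i,w_i)$ gives the expansion
$$\varphi(z_c)=\sum_{K}\ \sum_{\zeta\in\{0,\dots,Q-1\}^K}\mathbb E_\pi[\varphi\mid z_K=\zeta]\prod_{i\in K}e_{\zeta_i}(u_i,w_i),$$
where $K$ ranges over sets of records of cell $c$. The coefficients have modulus at most $1$. They vanish unless $|K|\ge2r$ and the cell has at most $s$ records. Since $I_1\cup I_2$ is not crowded, at least half of each such $K$ lies outside it.

Expand the product (5), and apply (6) to the union of the sets $K$ in each term. This gives
$$|\mathbb E[\Lambda\mid\Xi]-1|\le(1+\xi)^M-1,\qquad\xi=\sum_{j\ge2r}(sQ\sqrt\lambda)^j .$$
We have $\lambda=O(k^{-\delta/8})$ and $r\ge32/\delta$. Hence $\xi\le2(s^2Q^2\lambda)^r=O(k^{-3})$. Since $M\le k$, the proof is complete. □

### 4.4. Fillers

A *background* record is uniform. A *filler* is uniform conditioned on having symbol $0$. Consider a list $X$ of independent records, each a background record with probability $\theta\le1/2$ and a filler otherwise. Let $S$ be the set of background positions.

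Define a hint $V_i$ for each position. For $i\in S$, let $V_i=*$. For $i\notin S$, let $V_i$ be $(1,u_i)$ or $(2,w_i)$, chosen by a fair coin. Given $V=(V_i)_i$, the parties' shares of all the records are mutually independent.

**Lemma 7.** *If a deterministic protocol on $X$ uses at most $\mathsf{cc}$ bits, then $\mathbf I(\Pi;X_S\mid V)=O(\theta\,\mathsf{cc}\log k)$.*

*Proof.* Fix $i$ and a *context* $(V_{-i},X_{<i})$. The context is independent of $(V_i,X_i)$. In this context, let $\mathcal B_i=\mathbf I(\Pi;X_i\mid i\in S)$ and $\mathcal F_i=\mathbf I(\Pi;X_i\mid V_i,i\notin S)$. The chain rule and the independence of the records give
$$\mathbf I(\Pi;X_S\mid V)\le\theta\sum_i\mathbb E\mathcal B_i,\qquad(1-\theta)\sum_i\mathbb E\mathcal F_i\le\mathbf I(\Pi;X\mid V)\le\mathsf{cc}.$$
It suffices to prove $\mathcal B_i=O(\log k)\,\mathcal F_i$ in each context.

Write $X_i=(x,y)$, where $x$ is the share of party 1 and $y$ is the rest. Let $\psi(x,y)$ be the unit vector of square roots of the transcript probabilities given $X_i=(x,y)$. For a random vector, write $\mathrm{Var}\,\psi=\mathbb E\|\psi-\mathbb E\psi\|^2$. Let $v_{\rm f}$ and $v_{\rm b}$ be this variance for a filler and for a background record, respectively.

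*Step 1: $v_{\rm f}\le4\mathcal F_i$.* Let $X_i$ be a filler, with field entries $u,w$. Since $\mathrm{KL}(\mu\|\nu)\ge\|\sqrt\mu-\sqrt\nu\|^2$,
$$2\mathcal F_i\ge\mathbb E\,\mathrm{Var}(\psi\mid u)+\mathbb E\,\mathrm{Var}(\psi\mid w)=2v_{\rm f}-t.$$
Here $t=\mathbb E\|A_1\|^2+\mathbb E\|A_2\|^2$, with $A_1=\mathbb E[\psi\mid u]-\mathbb E\psi$ and $A_2=\mathbb E[\psi\mid w]-\mathbb E\psi$.

By (2) for $z=0$, centered functions of $u$ and of $w$ have correlation at most $2/(\pi(0)\sqrt q)\le1/2$. Hence $\mathbb E\|A_1+A_2\|^2\le3t/2$. Also $t=\mathbb E\langle\psi-\mathbb E\psi,A_1+A_2\rangle$, so Cauchy–Schwarz gives $t\le3v_{\rm f}/2$. This proves the step.

*Step 2: $v_{\rm b}\le6v_{\rm f}$.* By the rectangle property, each coordinate of $\psi(x,y)$ is a nonnegative function of $x$ times a nonnegative function of $y$. The AM–GM inequality, applied to the inner products, then gives the inequality of Bar-Yossef et al. (2004):
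$$\|\psi(x,y)-\psi(x',y)\|^2+\|\psi(x,y')-\psi(x',y')\|^2\le2\|\psi(x,y)-\psi(x',y')\|^2 .$$
Let $(x,y)$ and $(x',y')$ be independent fillers. By symmetry, $\mathbb E\|\psi(x,y)-\psi(x',y)\|^2\le2v_{\rm f}$. So the mean squared distance of $\psi(x',y)$ from the filler mean is at most $4v_{\rm f}+2v_{\rm f}$. The record $(x',y)$ is uniform, which proves the step.

*Step 3: $\mathcal B_i=O(\log k)\,v_{\rm b}$.* Let $X_i$ be uniform. Let $\mu_{X_i}$ be the transcript law given $X_i$, and let $\bar\mu$ be its average. Then $\mu_{X_i}\le A\bar\mu$ pointwise, where $A=m^Tq^2=k^{O(1)}$. For $0\le t\le A$,
$$t\ln t-t+1\le(9+4\ln A)(\sqrt t-1)^2 .$$
To check this, bound the left side by $(t-1)^2$ when $t\le4$, and by $t\ln A$ otherwise. It follows that $\mathcal B_i\le O(\log k)\,\mathbb E\|\psi-\sqrt{\bar\mu}\|^2$. By concavity, $\sqrt{\bar\mu}\ge\mathbb E\psi$ in each coordinate. So the last expectation is at most $2-2\|\mathbb E\psi\|^2=2v_{\rm b}$. □

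### 4.5. Proof of Theorems 4 and 5

Put $n_0=\lfloor n/|G|\rfloor$, $B=n_0/(40M)$ and $\theta=1/(B+1)$. For large $C$, the assumption $n\ge Ck$ and (3) give
$$B\ge\rho+1,\qquad\theta\le80M|G|/n.\tag{7}$$
For $t\in[0,1]$, let $\mathcal D_t=(1-t)\mathcal D_0+t\mathcal D_1$. Define a distribution $\mathcal H_t$ on lists of records as follows.

1. Each cell is independently *loaded* with probability $1/2$. A loaded cell receives an independent packet from $\mathcal D_t$. Each symbol of the packet becomes an independent uniform record with that cell and symbol.
2. Add a Poisson number of further records, with mean $(B+1)M$. Each is independently a background record with probability $\theta$ and a filler otherwise.
3. Put all the records in uniformly random order.

Thus each cell independently receives a Poisson$(1)$ number of background records.

**The protocol separates $\mathcal H_0$ from $\mathcal H_1$.** The expected length of the list is at most $2BM$. So the list is empty or longer than $n_0$ with probability at most $1/20+o(1)$. In that event, give a fixed answer. Otherwise convert the records to points, repeat the first point until there are $n$ points, and run the given protocol.

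Under $\mathcal H_0$ we have $\mathbb EN\le3M/2$, so $N\le30M$ with probability at least $19/20$. In that case (3) and (4) give $D(P)\le k$.

Under $\mathcal H_1$, at least $M/4$ cells are loaded with probability $1-o(1)$. In that case $D(P)\ge(Q-1)M|G|/4>\beta k$.

So the probabilities of the answer "$D(P)\le k$" under the two distributions differ by at least $1/3-3/20-o(1)\ge1/6$. Fix the coins so that this remains true. We now have a deterministic protocol, with at most $\mathsf{cc}$ bits, where $\mathsf{cc}$ is the cost of the given protocol.

**A small change in $t$ is an admissible perturbation.** Let $J=(2Qs)^\rho$, which is $\log^{O(1)}k$. Let $\mu$ be the law of the multiset of background symbols in one cell. Let $\mu*\mathcal D$ be the law of its union with an independent packet from $\mathcal D$. Define
$$\varphi=\frac1J\cdot\frac{\mu*\mathcal D_1-\mu*\mathcal D_0}{\mu}$$
on multisets of size at most $s$, and $\varphi=0$ on larger ones. We view $\varphi$ as a symmetric function on strings.

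It vanishes on strings shorter than $\rho$. For a string $z$ of length $j$ with $\rho\le j\le s$,
$$\varphi(z)=\frac1J\cdot\frac{j!}{(j-\rho)!}\cdot\frac{\nu_1(z)-\nu_0(z)}{\pi^{\otimes j}(z)}.$$
Here $\nu_b$ is the law of a packet from $\mathcal D_b$ shuffled together with $j-\rho$ independent symbols of law $\pi$. We have $0\le\nu_b/\pi^{\otimes j}\le(2Q)^\rho$, so $|\varphi|\le1$. By Lemma 3, $\nu_0$ and $\nu_1$ agree on every set of at most $2r$ positions. Hence $\varphi$ is admissible.

For $t\le1-1/J$, let $\mathcal H_t'$ be $\mathcal H_t$ with the background records reweighted by (5), where $\mathcal U$ is the set of unloaded cells. Both $\mathcal H_t'$ and $\mathcal H_{t+1/J}$ can be generated in the same way. First draw, independently for each cell, the multiset of symbols of its non-filler records. Then realize these symbols as uniform records, add the fillers, and shuffle. The two laws of the multiset are
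$$\tfrac12(1+\varphi)\mu+\tfrac12\,\mu*\mathcal D_t\qquad\text{and}\qquad\tfrac12\mu+\tfrac12\,\mu*\mathcal D_{t+1/J}.$$
They coincide on multisets of size at most $s$. Therefore
$$d_{\rm TV}(\mathcal H_t',\mathcal H_{t+1/J})\le M\Pr[\mathrm{Poisson}(1)>s-\rho]\le\frac{M}{(s-\rho)!}\le\frac1k.\tag{8}$$

**The protocol barely separates $\mathcal H_t$ from $\mathcal H_t'$.** Let $\mathcal O$ consist of the set of loaded cells, the length of the list, and the positions and values of the packet records. Under $\mathcal H_t$, given $\mathcal O$, the other records are distributed as in Section 4.4. Let $V$ be their hints. The pair $(\mathcal O,V)$ has the same law under $\mathcal H_t$ and $\mathcal H_t'$.

Given $(\mathcal O,V)$, the parties can sample their shares of the fillers privately. This yields a private-coin protocol on the background records. These records are uniform under $\mathcal H_t$ and have density $\Lambda$ under $\mathcal H_t'$.

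By Lemma 7, the information cost of this protocol on uniform records is $O(\theta\,\mathsf{cc}\log k)$, on average over $(\mathcal O,V)$. There are more than $2M$ background records with probability at most $1/M$. Applying Lemma 6 in the remaining case and averaging, we find that the answer probabilities under $\mathcal H_t$ and $\mathcal H_t'$ differ by
$$O\Big(\frac{(\theta\,\mathsf{cc}\log k+1)\log k}{R}+\frac1M\Big).\tag{9}$$

**Conclusion.** Sum (8) and (9) over $t=0,1/J,\dots,1-1/J$. The total must be at least $1/6$. Since $J=\log^{O(1)}k$, while $M$ and $R$ are $k^{\Omega(1)}$, this forces $\theta\,\mathsf{cc}\ge R/\log^{O(1)}k$. By (7) and $|G|=O(k^{\delta/2})$,
$$\mathsf{cc}\ \ge\ \frac{n\,m^{T-1}k^{-\delta/16}}{M\,|G|\,\log^{O(1)}k}\ \ge\ \frac{m^{T-1}}{M}\cdot\frac n{k^{\delta}}$$
for large $k$. For Theorem 4, $m^{T-1}/M=1/m\ge k^{-1/T}$. For Theorem 5, $m^{T-1}/M=1$. □

## 5. The Bit Complexity

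Our algorithms transmit only indices and integer squared distances, so their word counts become bit counts after multiplication by $O(L)$. The lower bounds are stated in bits, and their instances have $L=O(\log n)$.

Consequently, fix $T\ge2$ and $0<\epsilon\le1$, let $d$ and $\Delta$ be at most polynomial in $n$, and let $k=\lceil n^{\kappa}\rceil$ for a fixed $0<\kappa<1$. The worst-case randomized communication complexity of an $(O(\epsilon^{-4}),1+\epsilon)$-estimate over such inputs is
$$n^{1-\kappa/T\pm o(1)}\ \text{bits}.$$
The exponent is the same for every larger finite ratio and every larger constant slack.

## 6. Future Work

Three questions remain. We do not know the best approximation ratio attainable with $\tilde O(n/k^{1/T})$ words. We do not know whether the factor $k^\delta$ in Theorems 4 and 5 can be replaced by a polylogarithmic one. Finally, our algorithm is interactive, and it would be useful to know what can be done when each party sends a single message.
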